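# Chaos in High-Order Mean Flow Generative Models: Sensitivity, Expressivity, and a Square-Root Law in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

MeanFlow and its high-order variants replace the integration of the flow matching ODE by a few evaluations of a learned flow map. We determine how sensitive this map can be in dimension $d$. For data consisting of a bounded signal plus Gaussian noise of constant variance, the velocity field is $O(d)$-Lipschitz, and Grönwall's inequality bounds the Jacobian of the flow map by $\exp(O(d))$. We prove that the worst-case Jacobian at a typical noise sample is $\exp(d^{1/2+o(1)})$. The same quantity is the smallest Lipschitz constant with which the flow map can be approximated to inverse-polynomial accuracy. Consequently, a MeanFlow sampler of any order and any width, built from polynomially Lipschitz networks, can need $d^{1/2-o(1)}$ steps to follow the flow. These results are unconditional. The lower bound combines a random dictionary that produces bursts of amplification with a complex-analytic argument that makes the bursts compound.

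## 1 Introduction

Flow matching [LCB+23, AV23, LGL23] generates data by integrating a learned velocity field from noise. MeanFlow [GDB+25] and consistency models [SDCS23] avoid the integration by learning the flow map itself.

Cao, Chen, Song and Zhang [CCSZ25] proposed a second-order MeanFlow and showed that its constant-step sampler lies in $\mathsf{TC}^0$. This limits what the sampler can compute, but it does not say how difficult its target is. Existing guarantees for flow maps assume regularity of the map or pay a Grönwall factor [CEP26, GLSZ26, Yak26]. This raises the following question:

> *How much harder is the flow map than the velocity field, and can a high-order sampler close the gap in a few steps?*

We answer it, up to a factor $d^{o(1)}$ in the logarithm of the sensitivity:

- **Sensitivity (Theorems 3.1 and 3.2).** At typical noise, the logarithm of the Jacobian norm of the flow map is always $O(\sqrt d)$, and it can be $d^{1/2-o(1)}$.
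- **Expressivity (Theorem 4.1).** The same two bounds hold for the logarithm of the Lipschitz constant needed to approximate the flow map.
- **Step Criterion (Corollary 4.2).** A $T$-step sampler of any order with $\Lambda$-Lipschitz networks needs $T\log(1+2\Lambda)\ge d^{1/2-o(1)}$ in the worst case.

**Roadmap.** Section 2 fixes the setting. Section 3 states the sensitivity bounds and their ingredients. Section 4 gives the consequences for MeanFlow. Section 5 discusses their scope, and Section 6 concludes. Related work and the remaining proofs are in the appendix.

## 2 Preliminary

We first set up notation, then define the samplers, and finally rescale the flow.

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The pairing $\langle\cdot,\cdot\rangle$ is bilinear, also on $\mathbb C^d$. The *propagator* $J(s',s)$ of a matrix path $H$ solves $\partial_{s'}J=H(s')J$ with $J(s,s)=I$. The letters $C,c$ denote positive constants, and "whp" means with probability $1-o(1)$. We ignore the rounding of large parameters.

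### 2.2 Flow Matching and MeanFlow

**Definition 2.1 (Data class).** The class $\mathcal D_d$ consists of the laws $p_{\rm data}=\mu*\mathcal N(0,I_d/4)$ with $\mu$ supported in the ball of radius $\sqrt d$.

**Definition 2.2 (Flow map).** Let $z_t=(1-t)x+t\epsilon$, with $x\sim p_{\rm data}$ and $\epsilon\sim\mathcal N(0,I_d)$ independent. Let $v(z,t)=\mathbb E[\epsilon-x\mid z_t=z]$. The flow map $\Phi$ sends $z$ to the value at $t=0$ of the solution of $\dot z_t=v(z_t,t)$ with $z_1=z$.

Thus the one-step MeanFlow target is the average velocity $\overline v(z,0,1)=z-\Phi(z)$. On $\mathcal D_d$, the field $v$ is smooth and $O(d)$-Lipschitz in $z$.

**Definition 2.3 (High-order sampler).** Given times $1=t_0>\dots>t_T=0$ and networks $u_1,\dots,u_q$, the order-$q$ sampler applies, for $i=1,\dots,T$,
$$z\leftarrow z+\sum_{j=1}^q\frac{(t_i-t_{i-1})^j}{j!}\,u_j(z,t_i,t_{i-1}).$$
The cases $q=1,2$ are the samplers of [GDB+25, CCSZ25].

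### 2.3 Signal-Level Coordinates

Let $X\sim\mu$ with $|X|\le R$, and let $Z\sim\mathcal N(0,I)$ be independent of $X$. Define
$$m(x,s)=\mathbb E[X\mid sX+Z=x],\qquad H(x,s)=\nabla m=s\operatorname{Cov}(X\mid sX+Z=x).$$
The *trajectory* of $\mu$ solves $\dot x_s=m(x_s,s)$ with $x_0=z\sim\mathcal N(0,I)$. Its Jacobian $J$ is the propagator of $H(x_s,s)$.

**Fact 2.4 (Standard properties).**

1. The point $x_s$ has the law of $sX+Z$. In Definition 2.2, $\Phi(z)=x_2/2$.
2. We have $0\preceq H\preceq sR^2I$ and $\|\nabla H\|\le 8s^2R^3$. For $s'\ge s$, all singular values of $J(s',s)$ are at least $1$, and the backward flow is $1$-Lipschitz.
3. We have $\int_0^\infty 2s\,\mathbb E\|\operatorname{Cov}(X\mid x_s)\|_F^2\,ds\le R^2$.

Part 1 holds because $x_s/s$ is the probability flow at noise level $1/s$, and adding noise to the data only relabels these levels. Part 3 follows from the stochastic localization identity $\frac{d}{ds}\mathbb E\operatorname{tr}\operatorname{Cov}=-2s\,\mathbb E\|\operatorname{Cov}\|_F^2$; see [Eld20, BDDD24].

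## 3 Sensitivity of the MeanFlow Target

Section 3.1 states matching upper and lower bounds. Section 3.2 describes the proof of the lower bound.

### 3.1 Main Results

**Theorem 3.1 (Upper bound).** For every $p_{\rm data}\in\mathcal D_d$, we have $\mathbb E\big[(\log\|2\nabla\Phi(z)\|)^2\big]\le d$.

*Proof.* We have $0\le\log\|J(2,0)\|\le\int_0^2\|H\|\,ds$. Cauchy–Schwarz and Fact 2.4 give
$$\mathbb E\Big(\int_0^2\|H\|\,ds\Big)^2\le\int_0^2s\,ds\cdot\int_0^2s\,\mathbb E\|\operatorname{Cov}\|_F^2\,ds\le R^2.\tag{1}$$
Take $R=\sqrt d$. ∎

The main result is that this exponent is attained.

**Theorem 3.2 (Lower bound).** For every $\varepsilon>0$ there are laws $p_{\rm data}\in\mathcal D_d$ such that, as $d\to\infty$,
$$\Pr_{z\sim\mathcal N(0,I_d)}\big[\|\nabla\Phi(z)\|\ge\exp(d^{1/2-\varepsilon})\big]\to1.$$

### 3.2 Bursts and Chaining

The proof, completed in Appendix E, works in dimension about $k^2$ and has two ingredients.

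**Lemma 3.3 (Bursts, informal version of Lemma C.1).** For every constant $A$ there is a distribution whose flow amplifies some direction by $k^A$ in most time intervals of length $k^{-1+o(1)}$.

The distribution has about $k$ blocks, each holding one token from a large dictionary. The flow resolves the blocks one at a time. Each resolution randomly reweights the candidates in the other blocks, and this makes the resolution times sensitive to each other.

Bursts need not compound, since the direction that one burst amplifies may be ignored by the next.

**Lemma 3.4 (Chaining, informal version of Lemma D.3).** After adding auxiliary coordinates, a polynomially small perturbation of the distribution makes $k^{1-o(1)}$ bursts compound.

Fix the endpoint of a trajectory. Since the backward flow contracts, the whole trajectory is holomorphic in the perturbation on a ball of polynomial radius. We choose a complex perturbation that aligns the bursts of this one trajectory. Plurisubharmonicity then shows that a random real perturbation, drawn independently of the trajectory, does almost as well on average.

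## 4 Expressivity of High-Order MeanFlow

A large Jacobian could in principle come from oscillations too small to matter. The next theorem rules this out. Its proof is in Appendix E.

**Theorem 4.1 (Lipschitz complexity of the flow map).**

1. For every $p_{\rm data}\in\mathcal D_d$ and $\delta\in(0,1)$, there is a map $\Psi$ with $\log\operatorname{Lip}(\Psi)\le\sqrt{d/\delta}+O(\log d)$ and $\Pr[\Psi(z)=\Phi(z)]\ge1-\delta$.
2. For every $\varepsilon>0$ there are laws $p_{\rm data}\in\mathcal D_d$ such that
$$\sup_{\operatorname{Lip}(\Psi)\le\exp(d^{1/2-\varepsilon})}\Pr\big[|\Psi(z)-\Phi(z)|\le d^{-16}\big]\to0.$$

**Corollary 4.2 (Step criterion).** Take the laws in Part 2, with $d$ large. Suppose a $T$-step sampler of any order has networks that are $\Lambda$-Lipschitz in $z$. If it is within $d^{-16}$ of $\Phi$ with probability at least $0.01$, then
$$T\log(1+2\Lambda)\ge d^{1/2-\varepsilon}.$$

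*Proof.* Each step is $(1+2\Lambda)$-Lipschitz, because $\sum_{j\ge1}1/j!<2$. ∎

## 5 Discussion

We explain the exponent, and then what the results do and do not imply.

**Why the Square Root?** An expansion rate $k$ contributes $k^2$ per unit time to the integral in Fact 2.4, whose total is at most $d$. Each event in our construction uses about $k$ dimensions and lasts about $1/k$. Running $k$ events in sequence exhausts this budget.

**Practical Implications.** If each layer is $\operatorname{poly}(d)$-Lipschitz, Corollary 4.2 forces the product of steps and depth to be at least $d^{1/2-o(1)}$. Neither width nor order helps. In particular, the constant-step, constant-depth samplers of [CCSZ25] cannot follow every flow in $\mathcal D_d$ with such layers.

**Limitations.** The lower bound concerns inverse-polynomial accuracy, which is the standard used in [CCSZ25]. It applies to generators that follow the flow, and does not exclude other one-step generators. The hard law has an exponentially large description, and we do not claim that a small network computes its velocity.

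## 6 Conclusion

Flow matching can be chaotic for smooth data with a bounded signal. The worst-case sensitivity of its flow map, and the Lipschitz constant needed to approximate it, are both $\exp(d^{1/2+o(1)})$. It remains open to remove the $o(1)$ from the exponent.

# Appendix

**Roadmap.** Appendix A reviews related work, and Appendix B proves two tools. Appendix C constructs bursts, and Appendix D chains them. Appendix E proves Theorems 3.2 and 4.1.

## A Related Work

**Regularity of Flow Maps.** The map $\Phi$ is the Kim–Milman map [KM12]. Its stability has been proved under regularity assumptions in [CPZ25, CEP26]. The approximation bounds in [GLSZ26, Yak26] carry exponential stability factors. Salmona et al. [SDDD22] showed that multimodal targets force large Lipschitz constants, an effect of thin regions between modes. We know of no published lower bound matching Theorem 3.1 at typical noise.

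**Complexity of Sampling.** Circuit upper bounds for flow samplers appear in [CCSZ25, ZGG+26]. The exponent $1/2$ also appears in the parallel sampler of [ABC+25], which uses the budget in Fact 2.4, and in the query lower bound of [XP26], which uses random codebooks. Those results count oracle calls, whereas ours concern the flow map.

**Techniques.** Abrupt token resolution is the random energy model transition [Der81], studied for diffusions in [BBDM24]. The race between tokens resembles the next reaction method [GB00]. Using subharmonicity to bound Lyapunov exponents from below goes back to Herman [Her83] and Sorets–Spencer [SS91]. We also use planting, truncated second moments, and Kingman's subadditive ergodic theorem [Kin68].

## B Tools

This appendix proves an averaging lemma and a growth bound for a random recursion.

### B.1 Averaging

**Lemma B.1 (Averaging).** For $N\ge1$ and $U\ge3$, there is a probability measure $\pi$ on the real unit ball of $\mathbb R^N$ with the following property. Every continuous plurisubharmonic function $u$ on the unit ball of $\mathbb C^N$ with values in $[0,U]$ satisfies
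$$\sup_{|\beta|\le(NU)^{-6}}u(\beta)\le\mathbb E_\pi u+C/U.$$

*Proof.* Let $n=NU$. Let $G,G'$ be independent standard Gaussian vectors in $\mathbb R^N$, conditioned on $|G|^2+|G'|^2\le n^2$. This event has probability $1-O(U^{-2})$. Put $Z=n^{-4}(G+iG')$.

The law of $Z$ is invariant under phases, so $u(\beta)\le\mathbb E u(\beta+Z)$. For $|\beta|\le n^{-6}$, the laws of $\beta+Z$ and $Z$ are $O(U^{-2})$-close in total variation. Hence $u(\beta)\le\mathbb Eu(Z)+C/U$.

The function $\zeta\mapsto u(n^{-4}(G+\zeta G'))$ is subharmonic for $|\zeta|\le n^2$. Brownian motion from $i$ hits the real axis at a standard Cauchy point $\eta$, and it leaves this disc earlier with probability $O(n^{-2})$. So we may take $\pi$ to be the law of $n^{-4}(G+\eta G')$ conditioned on $|\eta|\le n^2$. ∎

### B.2 A Random Recursion

For integers $p<j$, let $\rho_{pj}$ be independent and equal to $1/(1\pm\alpha)$ with probability $(1\pm\alpha)/2$. Thus $\mathbb E\rho_{pj}=1$. Put
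$$W_p(j)=\prod_{p<i\le j}\rho_{pi},\qquad K_{jp}=W_p(j-1)-W_p(j).$$

**Lemma B.2 (Robust growth).** There are constants $\alpha\in(0,0.1)$ and $\lambda>0$ such that the following holds for every $\delta>0$. Whp as $L\to\infty$, there is $p_0\in[L]$ for which every complex sequence $f_{p_0},\dots,f_L$ satisfying
$$\Big|f_j-\mathbf 1_{j=p_0}-\sum_{p_0\le p<j}K_{jp}f_p\Big|\le e^{-\delta L}\max_{p\le j}|f_p|\qquad(p_0\le j\le L)$$
has $\max_j|f_j|\ge e^{\lambda L/2}$.

*Proof.* Let $G(j,p)$ be the exact solution started at $p$. Let $N(a,b)$ be the $\ell_1$ operator norm of the map extending $(f_p)_{p\le a}$ to $(f_p)_{p\le b}$ by $f_j=\sum_{p<j}K_{jp}f_p$. These norms are stationary, ergodic and submultiplicative. Since $\mathbb E\rho^{1/2}\le1-\alpha^2/8$, we have $\mathbb E\log N(0,1)<\infty$. By Kingman's theorem, $L^{-1}\log N(0,L)$ converges almost surely to a constant $\lambda$.

**Part 1: $\lambda>0$.** Give particle $p\ge0$ the mass $a_p(j)=G(p,0)W_p(j)$. At step $j$ each old mass is multiplied by $\rho_{pj}$, and a new particle is born with mass $\sum_pa_p(j-1)(1-\rho_{pj})$. Consider a round that begins with largest absolute mass $a$, held by $p^*$. Here $o(1)$ refers to $\alpha\to0$.

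First run $\alpha^{-7/4}$ steps. By Kolmogorov's inequality, any given mass stays above half its initial size with probability $1-O(\alpha^{1/4})$. By the randomness of $\rho_{p^*j}$, each newborn has absolute mass at least $\alpha|a_{p^*}(j-1)|$ with conditional probability at least $1/3$. So whp we obtain $\alpha^{-7/4}/5$ particles of absolute mass at least $\alpha a/4$.

Next run at most $8\alpha^{-2}\log(1/\alpha)$ steps. Stop when one of these masses has grown by $M=\alpha^{-3/2}$. For one particle, optional stopping gives
$$1\le2M\Pr[\text{growth}]+M^{1/2}\,\mathbb EW^{1/2}\le2M\Pr[\text{growth}]+\tfrac12,$$
where $W$ is its growth factor over all these steps. The particles evolve independently, so whp the round multiplies the largest mass by at least $\alpha^{-1/2}/4$.

On failure, the logarithmic loss is at most that of $p^*$, which has $L^2$ norm $O(\log(1/\alpha))$. For small fixed $\alpha$, the expected logarithmic gain per round is therefore positive. Rounds have bounded length, so $\max_p|a_p(j)|$ grows exponentially almost surely. Also $\max_{0\le p\le j}W_p(j)\le j^3$ eventually, by Borel–Cantelli. Hence $\lambda>0$.

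**Part 2: Robustness.** Fix $\delta'\le\min(\delta,\lambda)/10$. Cut $[0,L]$ into blocks of a large fixed length and apply the ergodic theorem. This gives, whp,
$$N(a,b)\le e^{\lambda(b-a)+\delta'L}\quad(0\le a\le b\le L),\qquad N(0,L)\ge e^{(\lambda-\delta')L}.$$
Since $N(0,L)\le1+\sum_{1\le p\le j\le L}N(p-1,p)|G(j,p)|$, some pair has $|G(j_0,p_0)|\ge e^{(\lambda-3\delta')L}$.

Write $f_j=G(j,p_0)+\sum_{i\le j}G(j,i)e_i$, where $e_i$ are the errors. Let $F=\max_je^{-\lambda(j-p_0)}|f_j|$. Then $F\le e^{\delta'L}(1+Le^{-\delta L}F)$, so $F\le2e^{\delta'L}$. It follows that
$$|f_{j_0}-G(j_0,p_0)|\le2Le^{(\lambda+2\delta'-\delta)L}\le\tfrac12|G(j_0,p_0)|.\qquad∎$$

## C Bursts

Fix $\varepsilon_0\in(0,10^{-3}]$ and let $k\to\infty$. Set
$$g=k^{\varepsilon_0},\quad \kappa=\sqrt k,\quad n=k/g,\quad D=kg^{21},\quad\gamma=g^{-10},\quad\tau=g^2/k.$$
The notation $\widetilde O$ hides powers of $\log k$.

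**Lemma C.1 (Bursts, formal version of Lemma 3.3).** There is a random law $\mu_0$ on the sphere of radius $\sqrt{nk}$ in $\mathbb R^{nD}$ with the following property. Fix $A>0$. For each $s_0\in[1+\tau,2]$, whp over $\mu_0$ and its trajectory, every complex matrix path $H'$ of size at least $nD$ with
$$\int_{s_0-\tau}^{s_0}\|H'-H\oplus0\|\,ds\le g^{-9}$$
has a propagator of norm at least $k^A$ on $[s_0-\tau,s_0]$. The probability bound is uniform in $s_0$.

We construct $\mu_0$, reduce its posterior to an explicit model, and derive the recursion of Lemma B.2 in that model. Put $\ell=C_*\log k$, where $C_*$ is large in terms of $A$. Put $T_0=g\ell$ and $\Gamma=\log^2k$.

### C.1 Construction

Each block $i\in[n]$ has a dictionary of *tokens* $v=(\xi_v,c_v)\in[-10k,10k]\times S^{D-1}$. It consists of a Poisson process of intensity $e^{-\xi}d\xi\,dc/(20k)$, where $dc$ is the uniform probability measure, and one uniform *planted* token $a_i$.

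Tokens in different blocks have independent interactions $h_{vv'}\in\{1\pm\alpha\}$. These are uniform, except that for two planted tokens the probabilities are $(1\pm\alpha)/2$. Write $h(S)$ for the product over pairs in $S$, and $h(v,S)=\prod_{v'\in S}h_{vv'}$. Define
$$\mu_0\big(\kappa(c_{v_1},\dots,c_{v_n})\big)\propto h(\{v_1,\dots,v_n\})\prod_ie^{\xi_{v_i}}.$$

By the Mecke formula, the planted tuple has law $\mu_0$ given the unmarked dictionaries. We may therefore generate the point of the trajectory at time $s_0$ by $x_i=s_0\kappa c_{a_i}+Z_i$. Whp every $|x_i|^2\le1.1D$, and distinct tokens in each block satisfy $|\langle c_v,c_{v'}\rangle|\le\gamma$.

Given $x_i$, the direction $c_{a_i}$ has density $e^{\iota_i(c)}\propto e^{s_0\kappa\langle c,x_i\rangle}$. Under this law, $\langle c,x_i\rangle$ is $\frac12$-strongly log-concave and has mean in $[0,2.3\kappa]$. Call $c$ *typical* if $\langle c,x_i\rangle$ is within $\gamma\kappa$ of this mean. Atypical directions have probability at most $2e^{-\gamma^2k/4}$, and typical ones have $\iota_i(c)\in[-3k,5k]$.

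Condition on $x$ and on the planted directions, which are whp all typical. For a set $F$ of blocks, define the *score* of a token $v$ in a block $i\notin F$ by
$$\theta_v^F=\xi_v+\iota_i(c_v)+\log h(v,\{a_j:j\in F\}).$$
Weighting the intensity of nonplanted tokens by $e^{\theta^F}$ gives a probability measure under which $\xi$ is independent and uniform. In particular, every score has density at most $1/(20k)$ under it.

### C.2 The Planted Tokens

Start with $F=\emptyset$. While some planted token outside $F$ has score at least $T_0$, add to $F$ the block with the largest score. Call that score its *entry score*. Given the history, the remaining planted scores are independent and uniform on intervals of length at least $3k$. The interactions among the remaining planted tokens have not been inspected.

We claim that whp
$$\text{the $l$-th last entry score is at least }T_0+l\sqrt g\quad\text{for all }l.\tag{2}$$
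To see this, pause the procedure when all remaining scores first fall below $T_0+l\sqrt g$. If (2) fails at $l$, then at least $l$ of these scores lie in $[T_0-l,T_0+l\sqrt g]$. This has probability at most $\binom nl(2l\sqrt g/3k)^l\le(2/\sqrt g)^l$. Summing over $l$ proves the claim.

Under (2), the earlier constraints on the remaining scores follow from the last one. So these scores are uniform on intervals with right endpoint $T_0$ and length between $3k$ and $20k$. Whp there are at least $n/5$ of them. Binomial estimates now give the following whp.

- The number $L$ of positive scores lies in $[c\ell,\ell]$. Label their tokens $1,\dots,L$ so that their scores satisfy $\vartheta_1<\dots<\vartheta_L$.
- With $\vartheta_0=0$ and $\vartheta_{L+1}=T_0$, all gaps $\vartheta_{j+1}-\vartheta_j$ are at least $g^{0.9}$.
- Among the other remaining planted tokens, called *deep*, the $l$-th largest score is at most $-l\sqrt g$.

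For $p<j\le L$, the variables $\rho_{pj}=1/h_{pj}$ have the law used in Lemma B.2. Whp $W_p(j)\le\Gamma$ for all $p,j$, by Doob's inequality. Put $S_j=\{j+1,\dots,L\}$.

### C.3 The Reduced Model

Outside $F$, the expected number of nonplanted tokens with positive score is at most $1/g$, so whp there are none. Call a typical nonplanted token outside $F$ *top* if its score lies in $(-\Gamma,0]$, and *bulk* if its score is at most $-\Gamma$. Let $\mathcal T$ be the set of top tokens.

The *reduced model* fixes the planted tokens in $F$. In the other blocks it keeps $[L]$ and $\mathcal T$, and replaces the bulk by its conditional expectation given the planted and top tokens. Let $\bar x_s$ be its backward trajectory from $x$. This trajectory is independent of the bulk tokens. We use the backward time $r=k(s_0^2-s^2)/2\in[0,T_0]$.

Let $e^{\theta_v(r)}$ be the weight $e^{\xi_v+s\kappa\langle c_v,\bar x_{s,i}\rangle}h(v,\{a_j:j\in F\})$, divided by the expected total bulk weight of its block $i$. The reduced posterior first chooses $S\subseteq[L]\cup\mathcal T$, with at most one token per block, with probability proportional to
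$$\operatorname{wt}(S)=h(S)\prod_{v\in S}e^{\theta_v(r)}.$$
It then fills the other blocks independently from their bulk laws. For each typical direction, the range of $\xi$ allowed in the bulk has length at least $4k$. Hence $\theta_v(0)=\theta_v^F+O(1)$.

Each bulk law has density at most $e^{Ck}$ on the sphere. By spherical concentration, it satisfies $\mathbb E\langle c,e\rangle^2\le Ck/D\le\gamma^2$ for all unit vectors $e$. In particular, its mean $\bar c_i$ has norm at most $\gamma$. Direct differentiation gives
$$\frac{d\theta_v}{ds}=\kappa\langle c_v-\bar c_i,\bar x_{s,i}\rangle+s\kappa\langle c_v-\bar c_i,\bar m_i\rangle,$$
where $\bar m$ is the reduced posterior mean. The first term is $O(\gamma k)$, by typicality and $|\bar x_{s,i}-x_i|\le\kappa\tau$. Writing $w_v=\Pr[v\in S]$, incoherence then gives
$$d\theta_v/dr=-w_v+O(\gamma).\tag{3}$$
This also holds with $w_v=0$ for any other typical direction whose inner products with the retained tokens of its block are at most $\gamma$ in absolute value. In blocks of $F$ it holds for the planted token with $w_v=1$, if we normalize by the expected weight of all typical tokens. Note that $\gamma T_0=o(1)$.

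For top tokens, let $\omega_v=\max_je^{\theta_v^F}h(v,S_j)$. The expected sum of $\omega_v$ in one block is $\widetilde O(1/k)$. Apply Markov's inequality to these sums and to the sum of $\omega_v\omega_{v'}$ over distinct pairs in a common block. Whp:

- $\sum_{v\in\mathcal T}\omega_v=\widetilde O(1/g)$;
- in each block, the $\omega_v$ other than the largest sum to at most $k^{-0.4}$;
- the top tokens in the blocks of $[L]$ have total $\omega$ at most $k^{-0.4}$.

Also, whp, for every $Q\subseteq[L]$ and every $r$,
$$\sum_{S'\subseteq\mathcal T}8^{|S'|}\operatorname{wt}(Q\cup S')\le4^L\operatorname{wt}(Q).\tag{4}$$
Indeed, by (3) the ratio is at most $\sum_{S'}h(S')\prod_{v\in S'}Ce^{\theta_v^F}h(v,Q)$. This has expectation at most $e^{Cn\Gamma/k}\le2$. Use Markov's inequality and a union bound over $Q$.

### C.4 Comparison with the True Model

Fix $s$. Let $\mathcal Z$ and $\bar{\mathcal Z}$ be the unnormalized true and reduced posteriors at $(\bar x_s,s)$. We claim that for every $|\varphi|\le1$, restricted to the preceding events,
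$$\mathbb E\,\frac{|\mathcal Z(\varphi)-\bar{\mathcal Z}(\varphi)|}{\bar{\mathcal Z}(1)}\le e^{-c\Gamma}.\tag{5}$$
There are three sources of error.

**Part 1: Atypical tokens.** The exponent $s\kappa\langle c,\bar x_{s,i}\rangle$ changes by at most $g^{13}$ during the interval. So in each block the expected relative weight of atypical tokens is at most $Ce^{-\gamma^2k/4+2g^{13}}\le e^{-\sqrt k}$.

**Part 2: Deviations from the planted tokens.** Consider tuples that omit a planted token of $F$ or use a deep token. Let $O$ be the set of blocks where this happens. Let $l_i$ be the rank of $i$ from the end of the entry order, or among the deep tokens. By (2) and (3), each $i\in O$ costs a factor $e^{-l_i\sqrt g+O(l_i+|O|+L)}$ in expected weight.

Omitting planted tokens changes the allowed range of $\xi$ in each bulk by at most $|O|$. This multiplies the product of the expected bulk weights by at most $(1+C|O|/k)^n\le e^{|O|}$. By (3), the top tokens contribute at most $e^{Cn\Gamma/k}\le2$ in expectation. Summing over subsets of $[L]$ contributes at most $2^L$. Since $|O|^2\le4\sum_{i\in O}l_i$, the sum over nonempty $O$ is at most $e^{-\sqrt g/3}$.

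**Part 3: Bulk fluctuations.** Condition on the planted and top tokens. By (4), the sets with $|S|>\Gamma/10$ have reduced probability at most $e^{-c\Gamma}$, so we may discard them. For fixed $S$, the normalized sum over bulk tuples has the correct conditional mean.

Call a bulk tuple *tame* if its normalized token weights are at most $Ce^{\theta^F}$ and its $l$-th largest score is at most $-10l$ for every $l$. Under the product of the bulk laws, the first condition fails with probability at most $ne^{-k}$, by (3) and spherical concentration. The second fails with probability at most
$$\sum_{l>\Gamma/10}\binom nl(Cl/k)^l\le e^{-c\Gamma}.$$
So the tuples that are not tame contribute at most $e^{-c\Gamma}$ in expectation.

For the tame tuples, apply the Mecke formula to pairs of tuples that agree exactly on a set $O$. The term $O=\emptyset$ is the squared mean. Shared interactions contribute at most $(1+\alpha^2)^{|O|^2/2+|O||S|}$. Let $l_i$ now be the rank of the score in the first tuple, so that $|O|^2/2\le\sum_{i\in O}l_i$. The variance is then at most
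$$\prod_{l\ge1}\Big(1+Ce^{-\max(\Gamma,10l)+l+\Gamma/10}\Big)-1\le e^{-\Gamma/2}.$$
This proves (5).

Apply (5) to rescaled monomials of degree at most two, and integrate over $s$. Whp the true and reduced velocities and their Jacobians along $\bar x_s$ differ by $e^{-c\Gamma}$ in integral. The true backward flow is $1$-Lipschitz, so $|x_s-\bar x_s|\le e^{-c\Gamma}$. By Fact 2.4, the integrated difference between $H$ and its reduced counterpart is at most $1/k$.

### C.5 The Posterior During One Stage

Let $r_j=(\vartheta_j+\vartheta_{j+1})/2$, and call $[r_{j-1},r_j]$ *stage $j$*. Define
$$q_p(r)=e^{-\theta_p(r)}/h(p,S_p),\qquad\text{so that}\qquad d\log q_p/dr=w_p+O(\gamma).$$
By (4), $\Pr[p\notin S]\le e^{O(L)-\theta_p}$. With (3), this has two consequences. The tokens of $S_j$ are all present through stage $j$, except with probability $e^{-\sqrt g}$. Also $q_j(r_{j-1})\le e^{-\sqrt g}$, while $q_j(\vartheta_j)\ge e^{-O(L)}$.

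We show by induction that $q_p\ge cg^{0.9}$ after stage $p$. Assume this for $p<j$. Then throughout stage $j$,
$$\sum_{\emptyset\ne E\subseteq[j-1]\cup\mathcal T}8^{|E|}\frac{\operatorname{wt}(S_j\cup E)}{\operatorname{wt}(S_j)}\le g^{-0.8}.\tag{6}$$
To see this, write $E=Q\cup S'$ with $Q\subseteq[j-1]$ and $S'\subseteq\mathcal T$. The corresponding term is at most
$$\prod_{p\in Q}\Big(Cg^{-0.9}\prod_{p<i\le j,\ i\notin Q}\rho_{pi}\Big)\cdot h(S')\prod_{v\in S'}Ce^{\theta^F_v}h(v,S_j\cup Q).$$
This bound does not depend on $r$. Each $\rho$ and each nonplanted interaction appears at most once and has mean one. So the sum of these bounds has expectation $\widetilde O(g^{-0.9})$. Markov's inequality, applied in advance for all $j$, gives (6).

Now condition the posterior on $S_j\subseteq S$ and on the absence of top tokens from the blocks of $[L]$. This event has probability $1-O(k^{-0.4})$, and $|S\triangle S_j|$ has bounded fourth moment by (6). So the conditioning changes each $w_v$, and the covariance of the directions, by $O(\gamma)$. We keep the notation $w_v$.

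Adding a token to a configuration changes the factor of each token of $E$ by at most $1/(1-\alpha)$. Therefore (6) gives the following, where $\approx$ means equality up to a factor $1+O(g^{-0.8})$.

- We have $w_j/(1-w_j)\approx1/q_j$.
- For $p<j$, we have $\Pr[p\in S\mid j\in S]\approx W_p(j-1)/q_p$ and $\Pr[p\in S\mid j\notin S]\approx W_p(j)/q_p$.
- For the remaining top tokens, $w_v\le C\omega_ve^{\theta_v(r)-\theta_v(0)}$.
- For distinct $v,v'$ among these top tokens and $[j-1]$, we have $|\operatorname{Cov}(\mathbf 1_v,\mathbf 1_{v'})|\le Cw_vw_{v'}$ and $|\operatorname{Cov}(\mathbf 1_v,\mathbf 1_j)|\le Cw_vw_j(1-w_j)$.

The first item shows that $q_j$ reaches $1$ by time $\vartheta_j+O(L)$ and then grows at least linearly. So $q_j(r_j)\ge cg^{0.9}$. It cannot later decrease by more than a factor $2$, which closes the induction. The second item gives $q_p=\widetilde O(g)$ throughout, and hence $\int w_p\,dr=O(\log g)$ after stage $p$.

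Let $t_i$ be the sum of $w_v$ over the top tokens of block $i$. By (3) and the third item, $\int w_v\,dr\le\log(1+C\omega_vT_0)+o(1)$. Use this for the largest token of each block, and $w_v\le C\omega_v$ for the others. We obtain
$$\sum_it_i=\widetilde O(1/g),\qquad\max_i\exp\Big(C\int t_i\,dr\Big)=\widetilde O(1).\tag{7}$$

### C.6 Proof of Lemma C.1

Let $p_0$ be given by Lemma B.2, with $\delta=0.6\varepsilon_0/C_*$. Transport the covector $\psi=c_{p_0}$ backward under $H'$, starting at $r_{p_0-1}$. Here each $c_v$ is embedded in its own block.

The bulk laws have mean and covariance $O(\gamma)$. So Sections C.4 and C.5 give, in stage $j$,
$$\frac{d\psi}{dr}=\sum_{v,v'}\operatorname{Cov}(\mathbf 1_v,\mathbf 1_{v'})\,c_v\langle c_{v'},\psi\rangle+\mathcal E\psi,\qquad\int\|\mathcal E\|\,dr\le g^{-8}.\tag{8}$$
The sum runs over $[j]$ and the remaining top tokens. Put
$$y_p=\langle c_p,\psi\rangle,\qquad\phi_p=y_p/(1+q_p).$$
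Let $M$ and $Y$ be the running maxima of $\max_p|\phi_p|$ and of $|\psi|$. For $p<j$ we have $w_p|y_p|=\widetilde O(M)$. We also have $w_j(1-w_j)|y_j|\le2M$.

**Part 1: The other blocks.** Let $\mathcal A=\sum_it_i|\psi_i|$. For a block $i$ not meeting $[L]$, equation (8) gives
$$d|\psi_i|/dr\le Ct_i\big(|\psi_i|+\mathcal A+\widetilde O(M)\big)+|(\mathcal E\psi)_i|.$$
By (7) and Grönwall's inequality, these blocks have joint norm $\widetilde O(M+\sup\mathcal A+g^{-8}Y)$. By (7) again, $\mathcal A$ is $\widetilde O(1/g)$ times that norm. The rest of $\psi$ has norm $\widetilde O(gM+g^{-8}Y)$. Therefore
$$Y\le g^2M,\qquad\mathcal A=\widetilde O(M/g).$$
In particular, $\mathcal E$ changes each $\phi_p$ by at most $g^{-6}M$ in total. We omit it below.

**Part 2: Outside stage $p$.** Before stage $p$, the coordinate $y_p$ is constant and $q_p\le e^{-\sqrt g}$. After stage $p$,
$$\frac{dy_p}{dr}=w_py_p+\widetilde O(w_pM),\qquad\frac{d\log(1+q_p)}{dr}=w_p\big(1+O(g^{-0.9})\big)+O(\gamma).$$
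The leading terms cancel in $d\phi_p/dr$. So $\phi_p$ changes by $\widetilde O(g^{-0.9}M)$ outside its own stage.

**Part 3: During stage $j$.** By the first two items of Section C.5,
$$\frac{dy_j}{dr}=w_j(1-w_j)\Big[y_j+\sum_{p<j}K_{jp}\phi_p+\widetilde O(g^{-0.8}M)\Big],$$
$$\frac{d\log(1+q_j)}{dr}=w_j(1-w_j)\big(1+O(g^{-0.8})\big)+O(\gamma).$$
Since $q_j$ runs from at most $e^{-\sqrt g}$ to at least $cg^{0.9}$, the second equation gives
$$\int\frac{w_j(1-w_j)}{1+q_j}\,dr=1+O(g^{-0.8}),\qquad\int w_j(1-w_j)\,dr=O(\log g).$$
Let $f_j=\phi_j(r_j)$. Integrating $d\phi_j/dr$ and using Part 2 yields
$$f_j=\mathbf 1_{j=p_0}+\sum_{p_0\le p<j}K_{jp}f_p+\widetilde O(g^{-0.8}M).$$
The same computation up to intermediate times gives $M=\widetilde O(\max_{p\le j}|f_p|)$.

Since $g^{-0.7}\le e^{-\delta L}$, Lemma B.2 applies. At some time we thus have $|\psi|\ge e^{\lambda L/2}\ge4k^A$, if $C_*$ is large enough. Every partial propagator of $H'$ has smallest singular value at least $1/2$, because $H\succeq0$. So the propagator over the whole interval has norm at least $k^A$. ∎

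## D Chaining

We first build clocks, which switch a perturbation on and off in short windows. We then use them to connect consecutive bursts.

### D.1 Clocks

Let $k'=kg^6$. Choose $e^{k'}$ unit vectors in dimension $k'g^{91}$ whose pairwise inner products are at most $\gamma'=g^{-45}$ in absolute value. A random choice works. A *clock* is $X=\sqrt{k'}\,c$, with $c$ uniform on this set.

**Lemma D.1 (Clock).** With probability at least $1/2$, the trajectory of a clock has a vector $c^*$ and a *firing time* $\sigma\in[1/4,4]$ with the following properties. For $s\in[1/8,8]$, write $\varphi(s)=\mathbb E[\langle c^*,c\rangle\mid x_s]\in[-\gamma',1]$.

1. If $s\ge\sigma$, then $1-\varphi(s)\le e^{-k'(s-\sigma)/6}$.
2. If $s\le\sigma-1/(kg^3)$, then $|\varphi(s)|\le3/g$.
3. If $s\le\sigma-g^{35}/k$, then $\|\operatorname{Cov}(X\mid x_s)\|\le3k'g^{-20}$.

*Proof.* Let $w$ be the largest posterior weight. Its vector maximizes $\langle c,x_s\rangle$, and the squared weights sum to at most $w$. Differentiating as in (3) gives $d\log w/ds\ge-2sk'\gamma'$. When $w\ge0.9$, it gives
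$$\frac{d}{ds}\log\frac{w}{1-w}\ge sk'(2w-1-2\gamma')\ge0.7sk'.$$

Whp $\max_c|\langle c,Z\rangle|\le1.5\sqrt{k'}$. By Fact 2.4, it follows that whp $w=o(1)$ at $s=1/4$ and $w=1-o(1)$ at $s=4$. Let $\sigma$ be the first time $w=0.9$, and let $c^*$ be the leading vector then. This gives Part 1.

If $w\in[\eta,0.9]$, then $\|\operatorname{Cov}X\|\ge k'\eta/20$. By Fact 2.4, the expected time spent in this range is $O(1/(k'\eta^2))$. With probability at least $0.6$, this bound holds up to a constant for both $\eta=1/g$ and $\eta=g^{-20}$.

Falling from $2\eta$ to $\eta$ takes time at least $c/(k'\gamma')$, which is longer. So once $w$ reaches $2\eta$, the clock fires within time $O(1/(k'\eta^2))$. Parts 2 and 3 follow from $|\varphi|\le w+\gamma'$ and $\|\operatorname{Cov}c\|\le w+\gamma'$. ∎

Scaling a clock by $\varsigma$ replaces time $s$ by $\varsigma s$. Take $kg^3$ independent clocks with scales equally spaced in $[1/8,4]$. Put $\Delta=1/(kg^2)$. For any window of length $\Delta$ in $[1,2]$, whp at least $cg$ clocks satisfy Lemma D.1 and fire in its middle third.

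### D.2 Holomorphic Perturbations

Let $\nu$ be the product of $\mu_0$, these clocks, and $k$ uniform laws on unit circles. Its dimension is $O(k^2g^{100})$, and its squared radius is $R^2=O(k^2g^9)$.

Let $B\ge2000$ be a constant, chosen below in terms of $\varepsilon_0$. Let $\beta\in\mathbb C^N$ list the coefficients of a polynomial map $\mathsf P$ and a scalar polynomial $\mathsf p$, both of degree at most $2B+2$. Thus $N=\operatorname{poly}(k)$. Define
$$\mathcal Z_\beta(x,s)=\mathbb E_\nu\exp\Big(s\langle X+\mathsf P,x\rangle-\tfrac{s^2}2\langle X+\mathsf P,X+\mathsf P\rangle+\mathsf p\Big),\qquad m_\beta=\frac{\nabla\log\mathcal Z_\beta}{s}.$$
For real $\beta$, this is the velocity of the law $\nu_\beta$ obtained by tilting $\nu$ by $e^{\mathsf p}$ and applying $X\mapsto X+\mathsf P(X)$.

**Lemma D.2 (Holomorphy).** There is $\varrho_0=1/\operatorname{poly}(k)$ such that the following holds for each real endpoint $x_2$ with $|x_2|\le k^3$. For $|\beta|\le\varrho_0$, the backward trajectory of $m_\beta$ on $[1,2]$ is holomorphic in $\beta$. The matrix $\nabla m_\beta$ along it is within $1/k$ of the unperturbed $H$. For real $\beta$, the endpoint laws of $\nu$ and $\nu_\beta$ are $k^{-4}$-close in total variation.

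*Proof.* At a complex displacement $w$ from the real trajectory, the posterior has density $1+O(R|w|+k^C|\beta|)$ with respect to the unperturbed one. This bounds the changes in the velocity and its Jacobian. Since $H\succeq0$, the displacement satisfies
$$-d|w|/ds\le CR^3|w|^2+k^C|\beta|.$$
Hence $|w|\le2k^C|\beta|$ when $\varrho_0$ is small enough. The last claim follows because the tilt and the shift are both $O(k^C|\beta|)$. ∎

In particular, all partial propagators have smallest singular value at least $1/2$. Also $u(\beta)=\log(2\|J_\beta(2,1)\|)$ is plurisubharmonic with values in $[0,U]$, where $U=k^3$. Put $\varrho_1=\varrho_0(NU)^{-6}$.

### D.3 Connecting the Bursts

**Lemma D.3 (Chaining, formal version of Lemma 3.4).** There are a realization of $\mu_0$ and a real $\beta$ with $|\beta|\le\varrho_0$ such that, for the trajectory of $\nu_\beta$,
$$\mathbb E\log\|J_\beta(2,1)\|\ge k/g^{36}.$$

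*Proof.* Consider an unperturbed trajectory. Call $s_0\in[1+\tau,2-6\Delta]$ *good* if the following hold.

- Lemma C.1 holds at $s_0$, with a constant $A$ chosen below.
- The matrix $H_0$ of the $\mu_0$ component satisfies $\int_{s_0}^s\|H_0\|\le gk(s-s_0)$ for all $s\in[s_0,2]$.
- In each of the six consecutive windows $I_1,\dots,I_6$ of length $\Delta$ after $s_0$, at least $B$ clocks satisfy Lemma D.1 and fire in the middle third.

By (1) and the Hardy–Littlewood maximal inequality, the second condition fails on a set of expected measure $o(1)$. So whp there are $n_*\ge k/(3g^{36})$ good times, separated by $g^{36}/k$. Whp we also have $|x_2|\le k^3$, and all circle components have norm at most $\log k$.

For such an endpoint we will find $|\beta|\le\varrho_1$ with $\|J_\beta(2,1)\|\ge k^{n_*}/2$. This suffices. By Lemma B.1, $\mathbb E_\pi u(\varrho_0\beta)\ge n_*\log k-O(1)$, and $\pi$ does not depend on the endpoint. Average over the endpoint and $\mu_0$, and fix a realization. Replacing the endpoint law by that of $\nu_\beta$ costs at most $Uk^{-4}$.

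**Part 1: The induction.** Fix a unit covector $\psi_2$ in the $\mu_0$ coordinates, and let $\psi_s=J_\beta(2,s)^\top\psi_2$. Start from $\beta=0$ and process the good times in decreasing order. At a good time $s_0$, let $N_0=|\psi_{s_0}|$ for the current $\beta$. We modify $\beta$ so that $|\psi_{s_0-\tau}|\ge2kN_0$. At most a factor $2$ is lost before the next good time, so this proves the claim.

If the inequality already holds, do nothing. Otherwise $|\psi_s|\le4kN_0$ for all $s\ge s_0-\tau$.

Let $y$ denote the coordinates of $\mu_0$ together with the clocks and circles used so far. The current $\beta$ involves only $y$. In the rest of the proof, $H$ and $\nabla$ refer to these coordinates.

The used clocks fire after $s_0+g^{36}/k$. By Lemma D.1, their part of $H$ integrates to $O(g^{-12})$ over $[s_0-\tau,s_0+6\Delta]$. So Lemma C.1 applies to $H$. It gives a tangent solution $\delta_s$ with $|\delta_{s_0-\tau}|=1$ and $N_1=|\delta_{s_0}|\ge k^A$. Moreover,
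$$|\delta_s|\le2N_1e^{33k'(s-s_0)_+},\qquad\int_{I_1\cup\dots\cup I_6}\|H\|=O(1/g).\tag{9}$$

**Part 2: Gates.** Let $\chi_1$ be the product of $\langle c^*,c\rangle$ over $B$ clocks firing in $I_1$ and of $1-\langle c^*,c\rangle$ over $B$ clocks firing in $I_3$. Define $\chi_2$ in the same way from $I_4$ and $I_6$.

These clocks have not been used, so their posteriors are independent of each other and of $y$. By Lemma D.1, the posterior mean $\bar\chi_1(s)$ has the following properties.

- It lies in $[-O(\gamma'),2]$, and it is $1-o(1)$ on $I_2$.
- It is $O((3/g)^B)$ before $I_1$.
- It is $O(e^{-g-40k'(s-\max I_3)})$ after $I_3$.

The same holds for $\bar\chi_2$ with $I_4,I_5,I_6$.

**Part 3: A relay.** Take an unused circle. By symmetry, its trajectory is radial. Let $b$ and $V$ be the components of its state and of its data variable perpendicular to that ray. Then $b=0$ along the trajectory, and
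$$\mathbb E[V\mid\text{state}]=a(s)b+O(b^3),\qquad c/\log k\le a(s)\le2.$$

Let $e_1=\overline{\delta_{s_0}}/N_1$ and $e_2=\overline{\psi_{s_0}}/N_0$. For $i=1,2$, add to $(\mathsf P,\mathsf p)$ the pair
$$\zeta_i\Big(V\chi_ie_i,\ V\chi_i\big(s_0^2\langle e_i,X\rangle-\kappa_i\big)\Big),$$
where $\kappa_1=0$ and $\kappa_2$ is chosen below. We work modulo $\zeta_1^2$ and $\zeta_2^2$. The terms added to $\log\mathcal Z_\beta$ that matter at this order are
$$a(s)\,b\,(\zeta_1Q_1+\zeta_2Q_2)+\zeta_1\zeta_2Q_{12}.$$
Here $Q_{12}$ is $\bar\chi_1\bar\chi_2$ times a smooth function, and
$$Q_i=\bar\chi_i\Big(\mathbb E\big[s\langle e_i,y\rangle-s^2\langle e_i,X+\mathsf P\rangle+s_0^2\langle e_i,X\rangle\bigm| y\big]-\kappa_i\Big).$$
The factors other than the gates, and their first two $y$-derivatives, are bounded by $k^{C_0}$ for an absolute constant $C_0$. Since $\mathsf P$ is small,
$$\nabla Q_i=\bar\chi_i\big(se_i-(s^2-s_0^2)He_i+O(1/k)\big).\tag{10}$$

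Put $\tilde a=a/s$. The relay is displaced to $b=\zeta_1b_1+\zeta_2b_2$, where
$$b_i(s)=-\int_s^2e^{-\int_s^{s'}a}\,\tilde a(s')Q_i(s')\,ds'.$$
Choose $\kappa_2$ so that $b_2$ vanishes at the start of $I_4$. It is a weighted average, hence also polynomially bounded with an absolute exponent. Now $b_2$ obeys the same small bound as $\bar\chi_2$ before $I_4$, up to a factor $k^{C_0}$. Likewise $b_1$ obeys the small bound of $\bar\chi_1$ after $I_3$.

The coordinates $y$ are displaced by $\zeta_1\zeta_2y_{12}$, where $y_{12}(2)=0$ and
$$\dot y_{12}=Hy_{12}+\tilde a(b_1\nabla Q_2+b_2\nabla Q_1)+\nabla Q_{12}/s.$$
Backward propagation has norm at most $2$. So $|y_{12}(s)|$ is at most twice the integral over $[s,2]$ of the norm of the forcing term.

**Part 4: The gain.** Let $\mathcal F(\zeta_1,\zeta_2)=\langle\psi_2,J(2,s_0-\tau)\delta_{s_0-\tau}\rangle$, with $J$ the modified propagator. By variation of constants, its $\zeta_1\zeta_2$ coefficient is
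$$\begin{aligned}
&\iint_{s'<s}\tilde a(s)\tilde a(s')e^{\int_{s'}^sa}\Big[\langle\psi_s,\nabla Q_2(s)\rangle\langle\nabla Q_1(s'),\delta_{s'}\rangle+\langle\psi_s,\nabla Q_1(s)\rangle\langle\nabla Q_2(s'),\delta_{s'}\rangle\Big]\\
&\quad+\int\Big\langle\psi_s,\Big(\nabla H[y_{12}]+\tilde a(b_1\nabla^2Q_2+b_2\nabla^2Q_1)+\nabla^2Q_{12}/s\Big)\delta_s\Big\rangle,
\end{aligned}$$
with all times in $[s_0-\tau,2]$.

Consider the first term with $s'\in I_1\cup I_2\cup I_3$ and $s\in I_4\cup I_5\cup I_6$. By (9), $\psi_s$ and $\delta_{s'}$ differ there from their values at $s_0$ by a relative $O(1/g)$. By (10), this part has absolute value at least $c\Delta^2N_0N_1/\log^2k$.

Every other contribution contains a gate evaluated outside its three windows. For the second term this follows from $s'<s$. For the last integral it follows from the bounds on $b_1$, $b_2$ and $y_{12}$. The gate decay rate $40k'$ exceeds the growth rate in (9). So these contributions total at most $k^{C}(3/g)^BN_0N_1$, with $C$ absolute.

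Choose $B$ so that this is at most $k^{-10}N_0N_1$. The coefficient is then at least $k^{-3}N_0N_1$ in absolute value.

Choose $\varrho_2=1/\operatorname{poly}(k)$ so that $|\zeta_i|\le\varrho_2$ changes $\beta$ by at most $\varrho_1/k$. This choice does not depend on $A$. By Cauchy's estimate, some such $\zeta$ has
$$|\psi_{s_0-\tau}|\ge|\mathcal F(\zeta)|\ge\varrho_2^2k^{A-3}N_0.$$
Finally choose $A$ so that this is at least $2kN_0$. There are fewer than $k$ steps, so the circles suffice and $|\beta|\le\varrho_1$. ∎

## E Proofs of the Main Results

We combine Lemma D.3 with the upper bound (1), and then pass from Jacobians to approximation.

### E.1 Proof of Theorem 3.2

Take $\nu_\beta$ from Lemma D.3. By (1), $\log\|J(2,1)\|$ has second moment $O(k^2g^9)$. By the Paley–Zygmund inequality, it exceeds $k/(2g^{36})$ with probability at least $cg^{-81}$.

Let $\mu$ be the product of $g^{82}$ copies of $\nu_\beta$. Its Jacobian is block diagonal, so whp it has this lower bound. Its dimension and squared radius are $O(k^2g^{182})$. Given $d$, choose $k$ with $k^2g^{183}=d$ and pad with zero coordinates.

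By Fact 2.4, $\|2\nabla\Phi\|=\|J(2,0)\|\ge\|J(2,1)\|$. For small $\varepsilon_0$ and large $d$, we have $k/(2g^{36})\ge d^{1/2-\varepsilon}+1$. ∎

### E.2 Proof of Theorem 4.1

**Part 1.** Let $E$ be the set of $z$ with $\int_0^2\|H\|\le L:=\sqrt{d/\delta}$. By (1), it has probability at least $1-\delta$.

If $z\in E$ and $|z'-z|\le e^{-L-1}/(64R^3)$, then Fact 2.4 and Grönwall's inequality give $|x_2(z')-x_2(z)|\le e^{L+1}|z'-z|$. For more distant points, use $|x_2(z')-x_2(z)|\le|z'-z|+4R$. So $\Phi$ is $\operatorname{poly}(d)e^L$-Lipschitz on $E$. Extend it by Kirszbraun's theorem.

**Part 2.** Use Theorem 3.2 with $\varepsilon/2$. Averaging over directions gives a fixed unit vector $e$ such that whp $|J(2,0)e|\ge\exp(d^{1/2-\varepsilon/2})/d$. Let $F(x)$ denote $J(2,0)e$ along the trajectory ending at $x$.

As in Lemma D.2, $F$ is holomorphic within distance $d^{-3}$ of $\mathbb R^d$, and $\log(2|F|)\in[0,3d]$ there. Put $\varrho=d^{-3}(3d^2)^{-6}$. Lemma B.1 gives
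$$\sup_{|w|\le\varrho}\log|F(x+w)|\le\mathbb E_\pi\log|F(x+d^{-3}\beta)|+O(1/d).$$
The law of $x_2$ is a mixture of unit Gaussians, so these real translations change it by at most $d^{-3}$ in total variation. Therefore
$$\mathbb E\Big[\sup_{|w|\le\varrho}\log|F(x_2+w)|-\log|F(x_2)|\Big]=O(1/d).$$
Hence whp $|F|\le2|F(x_2)|$ on the complex ball of radius $\varrho$ around $x_2$. By the Schwarz lemma, $|F-F(x_2)|\le|F(x_2)|/4$ on the ball of radius $\varrho/12$.

Call $z$ *regular* if it has these properties and $|z|\le d$. For regular $z$, write $f=|F(x_2(z))|$. The curve $y\mapsto x_2(z+ye)$ has velocity $F$. On the interval $|y|\le\varrho/(20f)$ it stays in the smaller ball, so it expands distances by at least $3f/4$.

Let $\operatorname{Lip}(\Psi)\le\exp(d^{1/2-\varepsilon})$, so that $2\operatorname{Lip}(\Psi)\le f/4$. Since $x_2=2\Phi$, the points of this interval where $|\Psi-\Phi|\le d^{-16}$ form a set of diameter at most $8d^{-16}/f$. This is an $O(1/d)$ fraction of the interval, on which the Gaussian density is constant up to a factor $2$.

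On each line parallel to $e$, cover the regular points by such intervals with overlap at most two. Integrating over the lines gives
$$\Pr\big[z\text{ is regular and }|\Psi(z)-\Phi(z)|\le d^{-16}\big]=O(1/d).$$
Whp $z$ is regular, and regularity does not depend on $\Psi$. ∎
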